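# Graph-Assisted Matrix Completion without Uniform Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study exact completion of a binary rating matrix whose users form $k$ clusters, with a social graph as side information. Existing sharp results sample all ratings at one rate and draw the graph from a homogeneous block model. We allow every rating and every friendship its own probability. We assume only that this sampling pattern is sparse, has at least logarithmic degrees, and has no extremely narrow bottleneck. For every fixed $k$, in the symmetric model with random clusters, we find the sharp threshold for exact completion and attain it in polynomial time. No expansion, geometry or degree regularity is required. The result covers patterns in which neither the graph nor the ratings alone give an initial clustering, so that no switch between the two sources can work. The key idea is that the random walk on such a pattern always has an extremal location, near which labels can be decoded exactly.**

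## I. Introduction

A social graph can reduce the number of ratings that a recommender system needs. Ahn et al. [1] quantified this gain exactly for two clusters of users. Later works treated more clusters, hierarchies, general rating laws and item graphs [2–5]. Their efficient algorithms begin by clustering the graph, and therefore need a strong graph. Suh, Jeon and Suh [6] removed this requirement for two clusters. They cluster either the graph or the ratings, according to the sampling rate, and conclude that there is no information-computation gap.

These works assume homogeneous data. In practice, activity and popularity vary widely, users see mostly local items, and friendships follow geography as well as taste. Leading eigenvectors can then describe who meets whom instead of the clusters. The better source can also change from place to place. This raises the question of whether the absence of a gap is a property of the problem or only of uniform sampling.

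**Contributions:** We show that there is no gap for any fixed number of clusters, on every pattern satisfying conditions (A1) and (A2) below. The threshold is explicit (Theorems 1 and 2). The conditions allow heavy-tailed degrees, many spatial scales and polynomially small conductance.

The algorithm has no global clustering step. It creates, grows and merges exactly labeled sets. Its main ingredient is a way of finding, in an arbitrary network, a location where averages over paths of logarithmic length have small variance (Lemmas 2 and 3).

**Related works:** For two communities on a general measurement graph, Abbe et al. [7] gave an efficient guarantee that deteriorates with the spectral gap. Chen, Suh and Goldsmith [8] obtained order-wise limits for difference measurements, using maximum likelihood. Efficient sharp results are known for graphs with locality [9], Euclidean geometric models [10, 11], and general and degree-corrected block models [12, 13]. Matrix completion from a fixed pattern was studied under a spectral gap in [14]. For $k\ge3$, our observations are not noisy group differences: knowing that two users disagree does not determine either cluster from the other. To our knowledge, no efficient algorithm was known for patterns of the present generality, even with a constant factor more samples.

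We borrow several tools. Path statistics were used for block models in [15–17] and for synchronization on grids in [18]. As in [17], we evaluate them by color coding [19]. We amplify success probabilities with Finner's inequality [20], in the manner of read-$k$ tail bounds [21]. Lemma 2 is related to the use of slowly decaying collision probabilities in [22].

**Notation:** For a weight matrix $W$, let $W(S,S'):=\sum_{u\in S,v\in S'}W_{uv}$. We write $e_a$ for a standard basis vector and $\mathbf 1$ for the all-one vector. The form $\langle y,z\rangle:=y^Tz$ is bilinear, also for complex vectors. Implicit constants may depend on all fixed parameters.

## II. Problem Formulation

**Setting:** Let $V$ consist of $n$ users and $m$ items, called vertices. Put $N:=n+m$, and let $n,m\to\infty$. Fix $k\ge2$. User $i$ has a uniformly random cluster $x_i\in[k]$. Item $j$ has a type $t_j\in\{-1,1\}^k$ drawn from a fixed law $\nu$ of full support. We assume that $\mathbb P(t_j(a)\ne t_j(b))=\delta$ for all $a\ne b$. Clusters and types are called *labels*, and they are mutually independent. The rating matrix is $M_{ij}:=t_j(x_i)$.

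**Problem of interest:** A *pattern* is a known symmetric nonnegative matrix $W$ on $V$, which vanishes on the diagonal and on pairs of items. Fix known constants $0<\theta<\frac12$ and $0<\beta<\alpha\le1$. Given the labels, we observe the following independently.

- Entry $M_{ij}$ is sampled with probability $W_{ij}$ and then flipped with probability $\theta$. The result is $Y_{ij}$, with $Y_{ij}=0$ if the entry is not sampled.
- Users $i,i'$ are friends, written $G_{ii'}=1$, with probability $\alpha W_{ii'}$ if $x_i=x_{i'}$, and $\beta W_{ii'}$ otherwise.

Let $d_v:=W(v,V)$. For an arbitrarily small constant $c\in(0,1)$, we assume:

**(A1)** $W_{uv}\le N^{-c}$ and $d_v\ge c\log N$ for all $u,v$.

**(A2)** Every partition $V=S\cup Z\cup S'$ with $|S|,|S'|\ge N^c$ satisfies $|Z|+W(S,S')\ge N^c$.

Thus two halves of the system may be joined by only $N^c$ observations.

**Performance metric:** For an estimator $\psi$, let $P_e(\psi):=\mathbb P(\psi(Y,G)\ne M)$. The pattern is worst-case, while the labels are random. Worst-case labels would be too pessimistic here, since they could put all potential raters of a local item in one cluster. Running time counts arithmetic operations.

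## III. Main Results

Let $I_s:=(\sqrt\alpha-\sqrt\beta)^2$ and $I_r:=(\sqrt{1-\theta}-\sqrt\theta)^2$. Define the information at user $i$ and at item $j$ by

$$D_i:=\frac{I_s}{k}\sum_{\text{users }i'}W_{ii'}+\delta I_r\sum_{\text{items }j}W_{ij},\qquad D_j:=\frac{I_r}{k}\sum_{\text{users }i}W_{ij}.$$

**Theorem 1 (Information-theoretic limit):** Fix $\epsilon>0$ and assume (A1). If $\sum_{v\in V}e^{-(1+\epsilon)D_v}\ge1$, then $P_e(\psi)\to1$ for every $\psi$.

**Theorem 2 (Efficient achievability):** Fix $\epsilon>0$ and assume (A1) and (A2). If $\sum_{v\in V}e^{-(1-\epsilon)D_v}\le1$, then Algorithm 1 runs in time $N^{O(1)}$ and has $P_e\le N^{-\Omega(1)}$.

*Remark 1 (Uniform sampling):* Let $W_{ij}=p$ and $W_{ii'}=w$ satisfy (A1), with $n,m\ge N^{2c}$. The threshold becomes

$$p^*=\frac1{I_r}\max\left\{\frac{\log n-nwI_s/k}{\delta m},\ \frac{k\log m}{n}\right\}.$$

For $k=2$ this is the formula of [1, 6], whose graph quality is our $wI_s$.

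To check (A2), let $|Z|<N^c$, and let $S'$ be a side with at least $n/3$ users. Each item of $S$ sends weight at least $1$ to $S'$. So does each user of $S$, unless $S$ contains at least $m/3$ items. Hence $W(S,S')\ge\min\{|S|,m/3\}$.

*Remark 2 (Switching does not suffice):* Take $\nu$ uniform. Place $n_0$ towns on a ring, each with $n_0$ users and $n_0$ items. Sample ratings only within towns, at rate $C\log N/n_0$. Set $W_{ii'}=n_0^{-3/2}$ between consecutive towns and $W_{ii'}=0$ otherwise.

This pattern satisfies (A2) with $c=1/5$. Indeed, by Remark 1, a violating partition would leave fewer than $N^c$ vertices on the minority sides of their towns. Two consecutive towns would then have opposite majorities, which gives $W(S,S')\ge\sqrt{n_0}/2>N^c$.

The ratings leave an independent permutation of the clusters undetermined in each town. The graph leaves almost every user isolated. So neither source gives a clustering with a vanishing fraction of errors. Together they give exact completion down to the threshold. Here the graph is indispensable, although it contributes only $o(1)$ to each $D_i$.

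*Remark 3 (Scope):* Some condition like (A2) is needed. Take $k\ge3$ and $\nu$ uniform, and join two towns only through one user who rates in both. Then the other clusters cannot be matched across the towns, however large the $D_v$ are.

Our proofs concern recovery of the labels up to a permutation of $[k]$, and for that goal they also apply when $m=0$. They therefore give the sharp threshold, attained efficiently, for $k$ communities on every pattern satisfying (A1) and (A2).

## IV. Proof of Theorem 2

### A. Algorithm Description

Let $c_0:=\min\{\delta I_r,I_r/k,I_s/k\}$, so that $D_v\ge c_0d_v$. Put

$$\gamma:=\epsilon cc_0,\qquad C_1:=(\gamma+6)/c_0,\qquad \tau:=N^{c/5}.$$

Let $\eta\in(0,\frac12)$ be the small constant of Lemma 1.

**Frames.** A *frame* is a set of vertices whose labels are known up to one common permutation of $[k]$. The algorithm maintains $K$ disjoint frames, each of size at least $2N^c$. The set of remaining vertices is $U$.

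**Scores.** Let $\lambda_s:=\log\frac\alpha\beta$ and $\lambda_r:=\log\frac{1-\theta}\theta$. For $H\subseteq V$, define

$$\xi_i^H:=\lambda_s\sum_{i'\in H}G_{ii'}e_{x_{i'}}+\frac{\lambda_r}2\sum_{j\in H}Y_{ij}t_j,\qquad \xi_j^H:=\lambda_r\sum_{i\in H}Y_{ij}e_{x_i}.$$

A user is decoded by its largest coordinate, and an item by the signs of its coordinates. The *margin* of a score $\xi$ is $\min_{a\ne x_i}(\xi(x_i)-\xi(a))$ for user $i$, and $\min_a t_j(a)\xi(a)$ for item $j$.

We say that $H$ *pins* $v$ if

$$W(v,H)\ge\min\{(1-\eta)d_v,\ C_1\log N\}.$$

The *thinned score* $\tilde\xi_v^H$ keeps each term of $\xi_v^H$ independently with probability $\min\{1,C_1\log N/W(v,H)\}$.

**Networks.** A *network* consists of disjoint *nodes*. Each node is either one vertex, called a *single*, or a nonempty subset of a frame, called a *block*. Pairs of vertices in different nodes, called *edges*, have symmetric weights $0\le b_{uv}\le W_{uv}$. Each node $A$ has a capacity $\kappa(A)\ge b(A,V)$. We require:

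**(N1)** $\kappa(A)\ge c\log N$ for singles, and $\kappa(A)\ge\tau^2$ for blocks.

**(N2)** The edges leaving $A$ that are incident to a given vertex $v$ have total weight at most $\kappa(A)/\tau$, unless $A$ is the single $v$.

**(N3)** $\sum_Ab(A,V)\ge(1-3/\tau)\sum_A\kappa(A)$, and $\sum_A\kappa(A)\le2N^2$.

The *chain* $(X_s)$ of a network leaves $A$ along edge $e$ with probability $b_e/\kappa(A)$, and is killed with the remaining probability. Lemma 2 selects a set of *good* nodes without looking at the data. Lemma 3 compares the labels in good nodes.

**Step 1 (Attaching):** If a frame $F$ pins some $v\in U$, decode $v$ from $\tilde\xi_v^F$ and add it to $F$.

**Step 2 (Growing):** Otherwise, if $|U|>\tau^3K$, form the following network.

- Put $b=W$ on pairs that meet $U$, and $b=0$ elsewhere.
- The singles are the vertices of $U$ and all other $u$ with $W(u,U)\ge\tau$. They have capacity $b(u,V)$.
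- What remains of each frame is a block $A$, with capacity $\max\{b(A,V),\tau^2\}$.

Let $H$ be the union of the good nodes. If some block is good, add to its frame one vertex of $U$ pinned by $H$. If no block is good, create a new frame from vertices of $U$ pinned by $H$.

**Step 3 (Merging):** Otherwise, for each frame $F$, compute a flow of value $\tau^5$ on the pairs from $F$ to $V\setminus F$. It must put at most $W_{uv}$ on each pair and at most $1$ on each vertex. Call $v$ a *hub* if its total inflow $\operatorname{in}(v)$, over all these flows, is at least $\tau$. Discard the flow that leaves a hub or enters a non-hub of $U$. Form the following network.

- Let $b_{uv}$ be half of the remaining flow between $u$ and $v$, counting both directions.
- The singles are the hubs, with capacity $\operatorname{in}(v)/2$.
- What remains of each frame is a block $A$, with capacity $\max\{b(A,V),\tau^2\}$.

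Take two good blocks, align their frames, and merge them.

> **Algorithm 1**
>
> **Input:** $Y$, $G$, $W$ and the model parameters.
>
> 1. Set $U\leftarrow V$ and $K\leftarrow0$.
> 2. Until one frame equals $V$, perform the first applicable step among Steps 1–3. Decode as specified in Section IV-D.
> 3. Return the matrix given by the labels of the final frame.

All choices of vertices, flows and nodes follow fixed rules that depend only on $W$ and the current vertex sets. The sequence of frames, viewed as vertex sets, is therefore deterministic.

### B. Proof Outline

Four lemmas are needed. The first is the only place where the sharp threshold enters.

**Lemma 1:** If $\eta$ is small enough, there is an event $\mathcal E$ of probability $1-O(N^{-\gamma/2})$ with the following property. Fix $v$ and a set $H$ that pins it. On $\mathcal E$, except with probability $O(N^{-5})$, the score $\tilde\xi_v^H$ has $O(\log N)$ nonzero terms and margin at least $\frac\gamma2\log N$.

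For a network, let $Q_{AB}:=b(A,B)/\sqrt{\kappa(A)\kappa(B)}$ and $|Q|:=(Q^2)^{1/2}$. Define

$$h_\ell(A,B):=\frac{(Q^\ell)_{AB}}{\sqrt{\kappa(A)\kappa(B)}},\qquad q(\ell):=\max_A\frac{(|Q|^\ell)_{AA}}{\kappa(A)}.$$

By Cauchy–Schwarz, $h_\ell(A,B)\le q(\ell)$.

**Lemma 2:** For every network, one can compute an even integer $L$ with $10\log N\le L=O(\log N)$, a node $A_0$, and a set of good nodes, such that the following hold with $q:=q(L)$.

(a) Started at $A_0$, the chain has $X_0,\dots,X_3$ all good with probability at least $1-\eta/20$.

(b) Any two good nodes $A,B$ satisfy $h_T(A,B)\ge q/2$ for some $T\in[L-6,L]$.

(c) For $0\le\ell\le L$, we have $q(\ell)\le\min\{N^3,2^{L-\ell}\}\,q$. If $\ell\ge cL/200$, then also $q(\ell)\le\tau^{1/4}q$.

To state the next lemma, we represent labels by vectors. The algorithm draws an independent uniform sign $s_j$ for each item. Let $\zeta\in\mathbb C$ satisfy $\zeta^2=2\delta-1$, and set

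$$\phi_i:=\sqrt k\,e_{x_i},\qquad\phi_j:=\frac{t_j+\zeta s_j\mathbf 1}{\sqrt{2\delta}}.$$

These vectors are independent and bounded. Since $\mathbb E\,t_jt_j^T=2\delta I+(1-2\delta)\mathbf 1\mathbf 1^T$, we have

$$\mathbb E\,\phi_v\phi_v^T=I\quad\text{for all }v.\tag{1}$$

Add to each block $k$ fictitious points without edges, called *axes*, with vectors $e_1,\dots,e_k$. The algorithm knows $\langle\phi_u,\phi_v\rangle$ for any two points of one block. It refers to the axes by the frame's own numbering of the clusters.

A *probe* is a sum $\sum_ua_u\phi_u$ over $O(\log N)$ vertices or axes of good nodes. Its coefficients are deterministic and satisfy $\sum_u|a_u|=O(1)$, with $|a_u|=O(1/\log N)$ on singles.

**Lemma 3:** Fix a constant $\gamma'>0$ and two probes. Given the true inner products within blocks, their inner product can be estimated within $\gamma'$ in polynomial time, with failure probability $N^{-\omega(1)}$. The estimator can be required to ignore all observations at one specified vertex outside the probes. The bounds are uniform over networks and probes.

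**Lemma 4:** Steps 2 and 3 construct valid networks. In Step 2, $H$ pins a vertex of $U$. If no block is good, then $H$ pins $\Omega(N^c\log N)$ vertices of $U$ and contains $\Omega(N^c\log N)$ users. In Step 3, at least two blocks are good.

*Remark 4 (Technical novelty):* Color coding handles paths of length $O(\log N)$, while the chain may need polynomially many steps to mix. Lemma 2 replaces mixing. Between good nodes, the kernel $h_T$ is within a constant factor of its maximum over the whole network. Crude upper bounds on the weight of intersecting paths then become relative variance bounds.

### C. Proofs of the Lemmas

*Proof of Lemma 1:* Condition on the label of $v$ only. The terms of $\xi_v^V$ are then independent. For a user $i$ and $a\ne x_i$, the difference $\Delta:=\xi_i^V(x_i)-\xi_i^V(a)$ satisfies

$$\mathbb E\,e^{-\Delta/2}=\prod_{i'}\left(1-\frac{W_{ii'}I_s}k\right)\prod_j(1-\delta W_{ij}I_r)\le e^{-D_i}.$$

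For an item $j$, the quantity $\Delta:=t_j(a)\xi_j^V(a)$ likewise satisfies $\mathbb E\,e^{-\Delta/2}\le e^{-D_j}$. So the margin of $\xi_v^V$ is below $\gamma\log N$ with probability at most $kN^{\gamma/2}e^{-D_v}$.

Let $\mathcal E$ be the event that all these margins are at least $\gamma\log N$. The hypothesis gives $\sum_ve^{-D_v}\le\max_ve^{-\epsilon D_v}\le N^{-\gamma}$. Hence $\mathbb P(\mathcal E^c)\le kN^{-\gamma/2}$.

Suppose that $W(v,H)\ge C_1\log N$. The same calculation for the thinned score gives failure probability at most $kN^{\gamma/2-c_0C_1}=O(N^{-5})$.

Otherwise there is no thinning, and $W(v,V\setminus H)\le2\eta C_1\log N$. Each omitted nonzero term changes the margin by at most $\lambda:=\max\{\lambda_s,\lambda_r\}$. Put $g:=\gamma/(2\lambda)$. There are more than $g\log N$ such terms with probability at most $(2e\eta C_1/g)^{g\log N}$. This is at most $N^{-5}$ for small $\eta$.

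In both cases, the expected number of retained nonzero terms is at most $C_1\log N$. A Chernoff bound completes the proof. ■

*Proof of Lemma 2:* The matrix $Q$ is symmetric and similar to a substochastic matrix, so $\|Q\|\le1$. By the spectral theorem, $q(\ell)$ is a maximum of nonincreasing log-convex functions. It is therefore nonincreasing and log-convex, with $q(0)\le1$.

By (N3), the test vector $(\sqrt{\kappa(A)})_A$ shows that $\|Q\|\ge1-3/\tau$. For $\ell=O(\log N)$, it follows that

$$q(\ell)\ge\frac{\operatorname{tr}|Q|^\ell}{\sum_A\kappa(A)}\ge N^{-3}.$$

Fix a small constant $\eta'\in(0,\frac14)$. Let $J:=\lceil200/c\rceil$, and let $L_0$ be the least even integer above $(3/\eta')\log N$. Since $(\tau^{1/4})^{60/c}=N^3$, some $L=L_0J^i$ with $1\le i\le\lceil60/c\rceil$ satisfies $q(L/J)\le\tau^{1/4}q(L)$. For this $L$, log-convexity gives

$$q(L-s)\le q(0)^{s/L}q^{1-s/L}\le e^{\eta's}q.\tag{2}$$

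This proves (c).

Let $f_\ell(A):=Q^\ell e_A/\sqrt{\kappa(A)}$, and put $f_\ell=0$ at the killed state. Then

$$\langle f_\ell(A),f_{\ell'}(B)\rangle=h_{\ell+\ell'}(A,B),\qquad f_\ell(A)=\mathbb E[f_{\ell-s}(X_s)\mid X_0=A].$$

Since $L$ is even, we can choose $A_0$ such that $f:=f_{L/2}(A_0)$ has $\|f\|^2=q$. By (2), the chain started at $A_0$ satisfies

$$\mathbb E\|f_{L/2-s}(X_s)-f\|^2=\mathbb E\|f_{L/2-s}(X_s)\|^2-q\le(e^{2\eta's}-1)q.$$

Call $A$ good if $\|f_{L/2-s}(A)-f\|\le\sqrt q/10$ for some $s\in\{0,1,2,3\}$. The killed state is at distance $\sqrt q$ from $f$. So Markov's inequality gives (a) when $\eta'$ is small enough. Two vectors within $\sqrt q/10$ of $f$ have inner product at least $q/2$, which gives (b). ■

*Proof of Lemma 3:* Define the observable quantities

$$O_{ii'}:=\frac{k(G_{ii'}-\beta W_{ii'})}{\alpha-\beta},\qquad O_{ij}:=\sqrt{\frac k{2\delta}}\left(\frac{Y_{ij}}{1-2\theta}+\zeta s_jW_{ij}\right).$$

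Given the labels and signs, they are independent. Each $O_{uv}$ has conditional mean $W_{uv}\langle\phi_u,\phi_v\rangle$. Its first two conditional absolute moments are $O(W_{uv})$.

Let $\mathcal C$ consist of the points of both probes and the vertex to be ignored. Throughout, condition on the labels and signs in $\mathcal C$.

*1) The estimator.* Expand the inner product of the probes into terms $a_ua'_v\langle\phi_u,\phi_v\rangle$. Terms within one block are known. We omit the terms that pair a single with itself, at a total cost of $O(1/\log N)$.

For $u\in A$ and $v\in B$ with $A\ne B$, take $T$ from Lemma 2(b). A *walk* $\omega$ from $A$ to $B$ is a sequence of oriented edges $(y_i,z_i)$, $1\le i\le T$. Here $y_i\in B_{i-1}$ and $z_i\in B_i$, for nodes $B_0=A,B_1,\dots,B_T=B$. Its weight is

$$\pi(\omega):=\frac{\prod_{i=1}^Tb_{y_iz_i}}{\prod_{i=0}^T\kappa(B_i)}.$$

We consider only walks of positive weight. Their weights sum to $h_T(A,B)$.

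The *trace* of $\omega$ is $u,y_1,z_1,\dots,y_T,z_T,v$, with the two entries at each visit to a single merged into one. Consecutive entries are joined either by an edge or by a *transit* within a block. The walk is *proper* if the interior entries of its trace are distinct and avoid $\mathcal C$.

Let $\operatorname{val}(\omega)$ be the product of $O_e/W_e$ over its edges and of $\langle\phi_y,\phi_z\rangle$ over its transits. For a proper walk, average first over the observations and then over each interior vertex, using (1). This gives $\mathbb E\operatorname{val}(\omega)=\langle\phi_u,\phi_v\rangle$.

For a large constant $\Lambda$, put $\rho:=20\Lambda/(c\log N)$. Retain each vertex outside $\mathcal C$ independently with probability $\rho$. Define

$$\hat g_{uv}:=\frac1{h_T(A,B)}\sum_{\omega\text{ proper}}\pi(\omega)\operatorname{val}(\omega)\prod_{y\text{ interior}}\frac{\mathbb 1\{y\text{ is retained}\}}\rho.$$

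We repeatedly use the following *cutting bound*. Fix an interval of $\ell$ consecutive steps. Summing the weight over these steps gives a factor $h_\ell\le q(\ell)$. The remaining factors are the probability of the prefix under the chain from $A$, and that of the reversed suffix under the chain from $B$. In either direction, a step from a single creates one new entry of the trace, and a step from a block creates two. By (N2), a step creates a specified vertex as a new entry with conditional probability at most $1/\tau$.

*2) The mean.* An improper walk has two equal interior entries, or an interior entry in $\mathcal C$. Fix the offending positions in $O(T^2)$ ways. Cut out $\lfloor T/4\rfloor$ consecutive steps that involve none of these positions. Expose the prefix and then the reversed suffix. The coincidence has probability at most $|\mathcal C|/\tau$.

By Lemma 2(c), improper walks have total weight $O(T^2|\mathcal C|\tau^{-3/4}q)=o(q)$. Hence

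$$\mathbb E\,\hat g_{uv}=\langle\phi_u,\phi_v\rangle+o(1).\tag{3}$$

*3) The variance.* Consider proper walks $\omega$ and $\omega'$ in $\hat g_{uv}$ and $\hat g_{u'v'}$, with $r$ common interior vertices. If $r=0$, they share no edge, and their terms are independent.

If $r\ge1$, average over the observations, and then use (1) at every interior vertex that is not shared. At most $2(r+1)$ bounded factors remain, together with a factor $1/W_e\le1/b_e$ for each shared edge. The retention indicators contribute $\rho^{-r}$. Thus, for large $\Lambda$, the covariance of the two terms is $O(q^{-2}\pi(\omega)\pi(\omega')\chi(\omega'))$, where

$$\chi(\omega'):=(\Lambda/\rho)^r\prod_{e\text{ shared}}b_e^{-1}.$$

Fix $\omega$, and let $\Gamma$ be its set of at most $2L$ interior vertices. We bound the sum of $\pi(\omega')\chi(\omega')$ over the walks with $r\ge1$.

A step of $\omega'$ *touches* $\Gamma$ if its edge has an endpoint in $\Gamma$. Cut out a longest interval of non-touching steps, of length $\ell\ge0$. Read the prefix forward and the suffix backward. Charge a step $\Lambda/\rho$ for each new entry in $\Gamma$, and $1/b_e$ if its edge $e$ is shared. The product of the charges is at least $\chi(\omega')$. There are three kinds of steps.

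- A *follow* leaves a single along an edge of $\omega$. There are at most two such edges. By (N1), their total probability times charge is at most $2\Lambda/(\rho c\log N)=1/10$.
- A *jump* is any other step with a new entry in $\Gamma$. This includes leaving a block along a shared edge. By (N1) and (N2), the total probability times charge is at most $(\Lambda/\rho)^2(2L/\tau+L/\tau^2)\le\tau^{-0.9}$.
- Every other step is *plain* and has charge $1$.

A follow must come directly after a jump or another follow, unless it is the first step read from a single that is an endpoint of both walks. So if there are $j$ jumps and $s$ follows, the follows form at most $j+2$ runs.

A plain step that touches $\Gamma$ leaves a single of $\Gamma$. It therefore comes directly after a jump or a run of follows, and there are at most $j+2$ such steps. Also, every maximal non-touching interval other than the removed one is ended by a jump. Consequently,

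$$\ell\ge\frac{L-s-2j-8}{j+1}.\tag{4}$$

For a fixed removed interval and a fixed assignment of kinds to the other steps, the cutting bound gives a contribution of at most $\tau^{-0.9j}10^{-s}q(\ell)$.

Suppose that $j=0$. This requires the two walks to share an endpoint that is a single. The lengths of the two initial runs determine the removed interval up to four choices. By (4) and Lemma 2(c), $q(\ell)\le2^{s+8}q$. Summing over the two lengths gives $O(q)$.

Suppose that $j\ge1$. We claim that $q(\ell)\le2^s\tau^{j/4}q$. If $j\ge60/c$ or $s\ge L/2$, then $2^s\tau^{j/4}\ge N^3$. Otherwise (4) gives $\ell\ge cL/200$. In both cases the claim follows from Lemma 2(c).

There are at most $(L+1)^{j+2}$ choices for the removed interval and the positions of the jumps. Summing $5^{-s}$ over the run lengths gives at most $2^{j+2}$. The total for $j\ge1$ is therefore at most

$$q\sum_{j\ge1}(2L+2)^{j+2}\tau^{-0.65j}=o(q).$$

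Now sum over $\omega$, whose total weight is $O(q)$. We find that $\operatorname{Cov}(\hat g_{uv},\hat g_{u'v'})$ is always $O(1)$. It is $o(1)$ unless the two pairs share a single. Singles have coefficients $O(1/\log N)$, so the estimate of the probes' inner product has variance $o(1)$. By (3), its error is $o(1)$ with probability $1-o(1)$.

*4) Computation.* Color the retained vertices independently with $2L$ colors. A proper walk with $r$ interior vertices has distinct interior colors with a known probability $p_r\ge e^{-2L}$. Sum the terms of these colorful walks, dividing each by $p_r$. Dynamic programming over the step number, the current vertex and the set of used colors does this in time $4^LN^{O(1)}$.

The result is an unbiased estimate of $\hat g_{uv}$. Its magnitude is at most $e^{2L}$ times the sum of the absolute values of the terms. That sum has expectation $e^{O(L)}=N^{O(1)}$. By Markov's and Chebyshev's inequalities, averaging polynomially many colorings approximates every $\hat g_{uv}$ within $o(1)$, with probability $1-o(1)$.

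We now have a polynomial-time *run* whose error exceeds $\gamma'/2$ with probability at most some $\epsilon_N=o(1)$.

*5) Amplification.* We use Finner's inequality [20]. Let $(Z_i)$ be independent, and let each $F_r\ge0$ depend only on $(Z_i)_{i\in S_r}$. If the weights $a_r\ge0$ satisfy $\sum_{r:\,i\in S_r}a_r\le1$ for every $i$, then

$$\mathbb E\prod_rF_r^{a_r}\le\prod_r(\mathbb E F_r)^{a_r}.$$

Generate the data from independent variables: the label and sign of each vertex outside $\mathcal C$, and a uniform seed for each pair. Let $r$ now denote the coins of a run. A run uses the variable of a vertex only if that vertex is retained. It uses a seed only if the pair has an endpoint outside $\mathcal C$ and all such endpoints are retained. So the weights $a_r:=\mathbb P(r)/\rho$ are admissible.

Let $F_r:=1/\epsilon_N$ if the run with coins $r$ fails, and $F_r:=1$ otherwise. Let $\Phi$ be the failure probability of a run given the data. Then

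$$\mathbb E\,\epsilon_N^{-\Phi/\rho}\le\prod_r\left(1+\frac{\mathbb P(\text{fail}\mid r)}{\epsilon_N}\right)^{a_r}\le e^{1/\rho}.$$

Hence $\mathbb P(\Phi\ge\frac14)\le(e\,\epsilon_N^{1/4})^{1/\rho}=N^{-\omega(1)}$, because $1/\rho=\Theta(\log N)$.

Make $N$ runs on the same data with independent coins, and take the medians of the real and imaginary parts. When $\Phi<\frac14$, the result is within $\gamma'$ except with probability $e^{-\Omega(N)}$. ■

*Proof of Lemma 4:* Consider Step 2. Condition (N1) is immediate, and (N2) for singles follows from (A1). A vertex inside a block carries weight less than $\tau$. A vertex of $U$ sends weight less than $C_1\log N\le\tau$ to a block, since Step 1 does not apply. This proves (N2) for blocks. The unused capacity is at most $K\tau^2\le|U|/\tau$, which gives (N3).

From a vertex of $U$ not pinned by $H$, the chain moves to a node that is not good with probability more than $\eta$. By Lemma 2(a), each of $X_1,X_2$ is such a vertex with probability at most $1/20$. Every edge meets $U$. So with probability at least $3/4$, the nodes $X_0,\dots,X_3$ are good and one of $X_1,X_2$ is a pinned vertex of $U$.

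If no block is good, these nodes are singles, and one of $X_1,X_2$ is a user. A step from a single reaches a given vertex with probability at most $N^{-c}/(c\log N)$. Both counting claims follow.

Now consider Step 3. Here $K\ge2$. Indeed, $K=0$ leads to Step 2. If $K=1$ and $0<|U|\le\tau^3$, then $W(v,U)\le1$ for every $v$, so Step 1 applies.

By the max-flow min-cut theorem, the largest admissible flow out of a frame $F$ has value

$$\min_{Z\subseteq V}\big\{|Z|+W(F\setminus Z,\ V\setminus(F\cup Z))\big\}.$$

Both $F$ and its complement have at least $2N^c$ vertices. So (A2) makes this value at least $N^c=\tau^5$.

There are at most $K\tau^4$ hubs, each with outflow at most $1$. At most $\tau|U|\le K\tau^4$ flow enters non-hubs of $U$. Hence $\sum_Ab(A,V)\ge K\tau^5-2K\tau^4$, while the unused capacity is at most $K\tau^4+K\tau^2$. This gives (N3), and (N1) is immediate. A vertex inside a block carries weight at most $\tau$, and an outside vertex sends weight at most $1$ to the block. Together with (A1), this gives (N2).

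No two singles are adjacent. From a single, the chain enters a given block with probability at most $1/\tau$. So, except with probability $O(1/\tau)$, a chain that survives three steps visits two different blocks. Lemma 2(a) now shows that two blocks are good. ■

### D. Decoding and Completion of the Proof

Each iteration decreases $2|U|+K$, so there are at most $2N$ iterations. Their vertex sets and networks are deterministic. We may therefore analyze each iteration with the true labels supplied inside the frames, without conditioning on earlier success. Until the first error, the algorithm agrees with this idealized version.

Step 1 is covered by Lemma 1. In Step 3, apply Lemma 3 with accuracy $1/3$ to the $k^2$ pairs of axes of the two good blocks. Rounding gives the permutation that aligns their frames.

For Step 2, let $\gamma'>0$ be a sufficiently small constant. We first obtain *reference probes* $r_1,\dots,r_k$ with

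$$\|r_a-e_{\sigma(a)}\|_1\le4\gamma'\quad\text{for some permutation }\sigma.\tag{5}$$

If a block is good, use its axes.

Otherwise, fix a set $R\subseteq H$ of $\lceil C_2\log N\rceil$ users. For a large constant $C_2$, every cluster has at least $|R|/(2k)$ members in $R$, except with probability $O(N^{-5})$. Search all partitions $(R_1,\dots,R_k)$ of $R$ into parts of at least this size, and put

$$r_a:=\frac1{|R_a|}\sum_{i\in R_a}e_{x_i}.$$

Accept a partition if every estimate of $\langle r_a,r_b\rangle$ is within $\gamma'$ of $\mathbb 1\{a=b\}$. There are polynomially many partitions, so Lemma 3 applies to all of them simultaneously. The true partition is accepted. In any accepted partition, each $r_a$ is a probability vector with $\|r_a\|^2\ge1-2\gamma'$, so one of its coordinates is at least $1-2\gamma'$. These coordinates are distinct, because $\langle r_a,r_b\rangle\le2\gamma'$ for $a\ne b$. This proves (5).

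Now let $v\in U$ be pinned by $H$, with $v\notin R$ if $R$ is used. Call the list of its retained nonzero observations its *star*. For a fixed star of size $O(\log N)$, the vector $\tilde\xi_v^H/\log N$ is a probe plus a known multiple of $\mathbf 1$. Estimate its inner products with the references by Lemma 3, ignoring the observations at $v$.

The actual star is random, but this costs only a polynomial factor. Let $W'_{vu}$ be the thinned weights. Given all labels, signs, estimator coins and observations away from $v$, a particular star has probability at most $\prod_{u\in\text{star}}W'_{vu}$. The sum of these bounds over all stars is at most

$$\prod_u(1+2W'_{vu})\le N^{2C_1}.$$

So the estimates for the actual star, against all candidate references, still fail with probability $N^{-\omega(1)}$.

By (5), we obtain every coordinate of $\tilde\xi_v^H$ within $O(\gamma'\log N)$, in the numbering $\sigma$. For small $\gamma'$, the margin in Lemma 1 makes the decoded label correct. If a block is good, $\sigma$ is the numbering of its frame, and we add $v$ to that frame. Otherwise, we decode all pinned vertices of $U\setminus R$ with the same references. By Lemma 4, they form a frame of size at least $2N^c$.

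On $\mathcal E$, each iteration fails with probability $O(N^{-4})$. The total error probability is therefore $O(N^{-\gamma/2}+N^{-3})$. A common permutation of the labels does not change $M$, so Theorem 2 follows. ■

## V. Proof of Theorem 1

We start with an elementary estimate. Consider two counts formed from independent trials. Each trial adds to at most one count, and does so with probability at most $N^{-c}$. Let the means be $\mu,\mu'=O(\log N)$, and put $r:=\lfloor\sqrt{\mu\mu'}\rfloor$. Say that the counts *tie* if both equal $r$. Summing over the choices of successful trials and using Stirling's formula gives

$$\begin{aligned}\mathbb P(\text{tie})&\ge(1-o(1))\,e^{-\mu-\mu'}\frac{[(\mu-2rN^{-c})(\mu'-2rN^{-c})]^r}{(r!)^2}\\&\ge\exp\left(-(\sqrt\mu-\sqrt{\mu'})^2-o(\log N)\right).\end{aligned}\tag{6}$$

Vertices with $D_v>\log N$ contribute at most $N^{-\epsilon}$ to the sum in Theorem 1. Group the others by $\lceil D_v\rceil$. By (A1), there is $D=\Theta(\log N)$ such that at least $e^{(1+2\epsilon/3)D}$ vertices have $D_v\le D$. These vertices have $d_v=O(\log N)$. Sampling them at rate $1/\log^2N$ shows that they contain a set $S$ with

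$$|S|\ge e^{(1+\epsilon/2)D},\qquad W(S,S)=o(|S|).$$

Call $v\in S$ *typical* if two conditions hold. First, $v$ has no friend in $S$. Second, the weight from $v$ to each label class, both in $V$ and in $V\setminus S$, is within $N^{-c/4}$ of its mean. These weights have variance $O(N^{-c}\log N)$. So, with high probability, at least half of $S$ is typical. Condition on all labels and on the friendships inside $S$.

At least half of the typical vertices are of one kind, users or items. Keep only those, and define an event for each.

- For a user $i$, fix $a\ne x_i$. Let $E_i$ require two ties. The first is between its numbers of friends in clusters $x_i$ and $a$. The second is between its numbers of correct and flipped ratings on items where these clusters differ.
- For an item $j$, let $E_j$ require a tie between its correct and flipped ratings from cluster $1$.

These events depend on disjoint observations, so they are conditionally independent. By (6), each has probability at least $e^{-D-o(\log N)}$. Hence at least $e^{\epsilon D/4}$ of them occur, with high probability.

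On $E_i$, move user $i$ to cluster $a$. The likelihood factors of its ratings and friendships are unchanged in total. By typicality, the factor of its absent friendships changes by $1+o(1)$. On $E_j$, flip $t_j(1)$. The likelihood is unchanged, and the prior changes by a bounded factor.

Thus a diverging number of labelings have posterior probability at least a constant times that of the true labeling. The posterior probability of the true labeling therefore tends to $0$ in probability. For any $z>0$, an estimator is correct while this posterior is at most $z$ with probability at most $z$. So every estimator recovers the labels with probability $o(1)$.

Finally, with high probability all clusters are nonempty and their rating vectors are distinct. Then $M$ determines the labels up to $k!$ choices. Guessing among these choices shows that $M$ is recovered with probability $o(1)$. ■

## VI. Discussion

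The absence of an information-computation gap does not depend on uniform sampling or on having two clusters. The graph plays two roles. It adds to the information $D_i$ of individual users, which sets the threshold. It also connects regions that the ratings leave apart, and a very weak graph can suffice for this.

Several limitations remain. The exponent of the running time is large and depends on the fixed parameters, so the result concerns complexity and does not yet give a practical method. The pattern must be known. Equal cluster probabilities and equal pairwise distances are used in (1). Finally, we do not know whether the bound $N^c$ in (A2) can be lowered to order $\log N$ for $k\ge3$.
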